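\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\C}{\mathbb{C}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ten}[1]{\mathcal{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\| #1\|}
\newcommand{\normf}[1]{\| #1\|_F}
\newcommand{\nmax}[1]{\| #1\|_{\max}}
\newcommand{\ncol}[1]{\| #1\|_{\mathrm{col}}}
\newcommand{\nsum}[1]{\| #1\|_{1\to 1}}
\newcommand{\Xh}{\widehat{\ten{X}}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{A Higher Order Interpolatory Decomposition that interpolates:\\ error bounds for nested Tucker skeletons}
\author{Claude}
\date{Autonomous unpublished manuscript}

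\begin{document}
\maketitle

\begin{abstract}
We construct a Higher Order Interpolatory Decomposition (HOID) that reproduces the fibers from which it is built. The matrix interpolatory decomposition is exact on its selected columns. The HOID loses this property, and for its usual choice of fibers there may be no core tensor that restores it. We show that every tensor of order $d\geq 2$ has a HOID, with at most $r_n$ fibers in mode $n$, that is exact on all of these fibers and whose error is within a factor
\[ \min\left\{(4r)^{d(d+9)/2},\ (2r)^{d(6+\ln (dr))}\right\},\qquad r=\max_n r_n, \]
of the best rank-$(r_1,\dots,r_d)$ error. This holds for each entrywise $p$-norm, including the Frobenius and Chebyshev norms. The factor is large, but it does not depend on the size of the tensor, its singular values, or the noise level. The first bound is achieved by a deterministic algorithm that starts from a given Tucker approximation, and is then relative to the error of that approximation. The second is an existence result, which follows from a new maximum volume principle for tensors. In the Frobenius norm, no factor below $r+1$ is possible, and for $r\geq 2$ the type of core that we use forces exponential growth in $d$.
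\end{abstract}

\section{Introduction and motivation}\label{sec:intro}
The interpolatory decomposition (ID) approximates a matrix $\mat{A}$ by a product $\mat{C}\mat{F}^*$, in which $\mat{C}$ holds a few columns of $\mat{A}$ and $\mat{F}^*$ has an identity matrix in the same columns. The approximation therefore agrees with $\mat{A}$ on the selected columns, which explains its name.

Saibaba~\cite{saibaba}, following Drineas and Mahoney~\cite{drineas}, carried the ID over to tensors $\ten{X}\in\C^{I_1\times\dots\times I_d}$. The resulting Higher Order Interpolatory Decomposition (HOID) selects a set $J_n$ of columns, or fibers, from each unfolding $\mat{X}_{(n)}$ and forms
\begin{equation}\label{eqn:hoid}
\Xh=\ten{G}\times_1\mat{C}_1\dots\times_d\mat{C}_d,\qquad \mat{C}_n=\mat{X}_{(n)}(:,J_n),
\end{equation}
with a core $\ten{G}$ fitted by least squares. Each of the $d$ matrix IDs behind this construction interpolates, but $\Xh$ in general does not. We call a decomposition of the form~\eqref{eqn:hoid}, with any core, \emph{interpolating} if
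\begin{equation}\label{eqn:interp}
\widehat{\mat{X}}_{(n)}(:,J_n)=\mat{X}_{(n)}(:,J_n)\qquad n=1,\dots,d.
\end{equation}
This says that one tensor $\Xh$ is an ID of all the unfoldings at once. The fibers that are reported as representative of the data are then also fibers of the model.

The question studied in this paper is whether every tensor has an interpolating HOID that is comparable to its best low-rank approximation, with a factor depending only on the order and the ranks. Adjusting the core is not enough. In Section~\ref{sec:ex1} we give $3\times3\times3$ tensors, arbitrarily close to rank one, for which no core satisfies~\eqref{eqn:interp} with the fibers chosen in~\cite{saibaba}. The fibers of different modes have to be chosen together.

\textbf{Related Work:} For $d=2$, the cross approximation satisfies~\eqref{eqn:interp}. Suitable crosses are quasi-optimal with factor $r+1$ in the Frobenius norm~\cite{zamarashkin} and $(r+1)^2$ in the Chebyshev norm~\cite{gt2011}. For tensors, good bounds are known when~\eqref{eqn:interp} is not required. The factor in~\cite{saibaba} grows with the dimensions $I_n$, and Cortinovis and Kressner~\cite{cortinovis} reduced it to $(\sum_n(r_n+1))^{1/2}$; see also~\cite{zhang}. For cores computed from a subtensor and $d=3$, Oseledets, Savostianov and Tyrtyshnikov~\cite{ost} gave an entrywise bound with factor $\bigO(r^3)$, and Dolgov, Kressner and Str\"ossner~\cite{dolgov} gave a bound that depends on the dimensions. Neither result asserts~\eqref{eqn:interp}.

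The closest work concerns the fiber sampling formula of Caiafa and Cichocki~\cite{caiafa}, which is the formula that we use. It interpolates when its index sets are \emph{nested} (Section~\ref{sec:nested}). Cai, Hamm, Huang and Needell~\cite[Theorem 3.5]{cai} bound its error for given index sets. They assume that the noise on each intersection matrix is small compared to the $r_n$-th singular value of that matrix, and their bound contains norms of pseudo-inverses. They also point out the difficulty of obtaining bounds in terms of the best approximation. For tensor trains, Savostyanov~\cite{savostyanov} proves that index sets nested on both sides interpolate, and notes that the maximum volume estimates do not apply to the sets so obtained. We know of no earlier bound for interpolating Tucker decompositions with $d\geq3$ that depends only on the order and the ranks.

\textbf{Contributions:} We answer the question affirmatively, for each entrywise $p$-norm. Write $r=\max_n r_n$. 1) We give an algorithm that converts any rank-$(r_1,\dots,r_d)$ approximation with error at most $\varepsilon$ into an interpolating HOID with error at most $(4r)^{d(d+9)/2}\varepsilon$ (Theorem~\ref{thm:graded}). For fixed order, this factor is polynomial in the rank. 2) We prove a maximum volume principle for tensors: if the slices are given weights, and the weights are optimized together with the volumes of all the unfoldings, then the maximizing index sets are nested automatically (Theorem~\ref{thm:maxvol}). This gives the existence of an interpolating HOID with factor $(2r)^{d(6+\ln(dr))}$ (Theorem~\ref{thm:second}). 3) We give lower bounds. In the Frobenius norm, interpolation requires a factor of at least $r+1$, and for $r\ge2$ the fiber sampling formula with nested index sets requires a factor exponential in $d$.

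Our decompositions use \emph{at most} $r_n$ fibers in mode $n$. They may use fewer, and may use none if the zero tensor already meets the bound. The constants are worst-case estimates and have not been optimized. For tensors of ordinary size they exceed the factor in~\cite{saibaba}, which does not have to pay for~\eqref{eqn:interp}.

The paper is organized as follows. Section~\ref{sec:math} fixes notation and recalls facts about dominant submatrices and nested index sets. Section~\ref{sec:main} contains the algorithms, the maximum volume principle, and the error bounds. Section~\ref{sec:examples} presents three examples that show the limits of what can be proved.

\section{Mathematical preliminaries}\label{sec:math}
\subsection{Background on tensors}
We use unfoldings and mode products as in~\cite{kolda}. Throughout, $d\geq2$, $1\leq r_n\leq I_n$, and $r=\max_n r_n$. The columns of $\mat{X}_{(n)}$ are labeled by multi-indices $\ell=(\ell_m)_{m\neq n}$, and its rows are the mode-$n$ slices. Subtensors and submatrices keep their original labels. An expression such as $\ten{T}\times_{m<n}\mat{M}_m$ stands for the product over all the modes indicated.

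We fix $1\leq p\leq\infty$ and write $\norm{\cdot}$ for the entrywise $p$-norm of a vector, matrix or tensor. For a matrix $\mat{M}$, we write $\ncol{\mat{M}}$ for the largest $p$-norm of a column and $\nsum{\mat{M}}$ for the largest absolute column sum. The largest modulus of an entry is $\nmax{\cdot}$. The $p$-norm of an outer product is the product of the $p$-norms, so the triangle inequality gives
\begin{align}
\norm{\ten{T}\times_{m\leq d}\mat{M}_m}&\leq\Big(\sum_{x}|\ten{T}(x)|\Big)\prod_{m}\ncol{\mat{M}_m},\label{eqn:entries}\\
\norm{\ten{T}\times_{m\neq n}\mat{M}_m}&\leq\Big(\sum_{\ell}\norm{\mat{T}_{(n)}(:,\ell)}\Big)\prod_{m\neq n}\ncol{\mat{M}_m}.\label{eqn:fibers}
\end{align}

\subsection{Dominant submatrices}\label{sec:dominant}
Let $\mat{M}$ have full row rank and let $f>1$. The strong rank-revealing QR factorization (RRQR) of Gu and Eisenstat~\cite{gu} finds, in polynomially many operations, a set of columns $J$ for which $\mat{M}(:,J)$ is invertible and
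\begin{equation}\label{eqn:rrqr}
\nmax{\mat{M}(:,J)^{-1}\mat{M}}\leq f.
\end{equation}

We also need a version of the maximum volume principle~\cite{gt2001} in which a threshold $\tau>0$ determines the size of the submatrix, as in Schork and Gondzio~\cite{schork}. For any matrix $\mat{M}$, and sets of rows $P$ and columns $J$ of equal size, let
\[ v_\tau(\mat{M};P,J)=\frac{|\det\mat{M}(P,J)|}{\tau^{|P|}},\qquad v_\tau(\mat{M})=\max_{P,J}v_\tau(\mat{M};P,J). \]
The empty pair is allowed and has value $1$. We say that $(P,J)$ is \emph{$f$-dominant at threshold $\tau$} if $\mat{U}=\mat{M}(P,J)$ is invertible and, with $\mat{B}=\mat{M}(:,J)\mat{U}^{-1}$,
\begin{equation}\label{eqn:dominant}
\nmax{\mat{B}}\leq f,\quad \nmax{\mat{U}^{-1}\mat{M}(P,:)}\leq f,\quad \nmax{\mat{M}-\mat{B}\mat{M}(P,:)}\leq f\tau,\quad \nmax{\mat{U}^{-1}}\leq f/\tau.
\end{equation}
For the empty pair this means $\nmax{\mat{M}}\leq f\tau$.

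\begin{lemma}\label{lemma:dominant}
A pair that attains $v_\tau(\mat{M})$ is $1$-dominant. If $\mat{M}$ has at most $r$ rows, a $2$-dominant pair can be reached from the empty pair in at most $r\log_2(1+r\nmax{\mat{M}}/\tau)$ updates.
\end{lemma}
\begin{proof}
Consider four updates: exchanging a row, exchanging a column, adding a row and a column, and deleting a row and a column. By Cramer's rule and the Schur complement formula, they multiply $|\det\mat{U}|$ by the modulus of the corresponding entry of the four matrices in~\eqref{eqn:dominant}, in that order. If~\eqref{eqn:dominant} fails for some $f\ge1$, then some update multiplies $v_\tau(\mat{M};P,J)$ by more than $f$. Both claims follow, since $v_\tau(\mat{M})\leq(1+r\nmax{\mat{M}}/\tau)^r$.
\end{proof}

\subsection{Nested skeletons}\label{sec:nested}
A \emph{nested skeleton} of $\ten{X}$ consists of sets $P_n\subseteq\{1,\dots,I_n\}$ and $J_n$, for $n=1,\dots,d$, such that
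\[ J_n\subseteq\prod_{m\neq n}P_m,\qquad |J_n|=|P_n|,\qquad \mat{X}_{(n)}(P_n,J_n)\text{ is invertible}. \]
Thus every selected fiber passes through the subtensor $\ten{X}(P_1,\dots,P_d)$. The associated approximation is~\eqref{eqn:hoid} with the core of~\cite{caiafa},
\begin{equation}\label{eqn:core}
\ten{G}=\ten{X}(P_1,\dots,P_d)\times_{n\leq d}\mat{C}_n(P_n,:)^{-1}.
\end{equation}
If one of the sets is empty then all of them are, and we put $\Xh=0$.

\begin{lemma}\label{lemma:interp}
The approximation associated with a nested skeleton satisfies~\eqref{eqn:interp}.
\end{lemma}
\begin{proof}
The rows $P_m$ of $\mat{C}_m\mat{C}_m(P_m,:)^{-1}$ form an identity matrix. For $\ell\in\prod_{m\neq n}P_m$ we therefore have $\widehat{\mat{X}}_{(n)}(:,\ell)=\mat{C}_n\mat{C}_n(P_n,:)^{-1}\mat{X}_{(n)}(P_n,\ell)$. Collecting the columns $\ell\in J_n$ gives $\mat{C}_n$.
\end{proof}

The difficulty in choosing a nested skeleton is circular. Good rows $P_n$ depend on the fibers $J_n$, and the admissible fibers $J_n$ depend on the rows chosen in all the other modes. For matrices, the two modes share one determinant, which can be maximized. For $d\geq3$ there are $d$ different determinants, and an exchange that improves one can make another vanish.

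\section{An interpolating HOID}\label{sec:main}
We first reduce the problem to a weighted subtensor of size $r_1\times\dots\times r_d$, which removes the dependence on the dimensions. This subtensor may be arbitrarily ill-conditioned. We then give two ways of choosing a nested skeleton inside it, which remove the dependence on the conditioning.

\subsection{Reducing an existing low-rank decomposition}
Consider sets $K_n\subseteq\{1,\dots,I_n\}$ with $|K_n|=r_n$, positive weights $w_n(i)$ for $i\in K_n$, and matrices $\mat{A}_n$ with $I_n$ rows, columns labeled by $K_n$, and $\ncol{\mat{A}_n}\leq1$. For a multi-index $x$ on any set of modes, let $w(x)=\prod_m w_m(x_m)$. Define the weighted subtensor
\[ \ten{S}(x)=w(x)\ten{X}(x),\qquad x\in K_1\times\dots\times K_d. \]
We call these data a \emph{reduction of $\ten{X}$ with defect $\eta$} if
\begin{align}
\norm{\ten{X}-\ten{S}\times_{n\leq d}\mat{A}_n}&\leq\eta,\label{eqn:red1}\\
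\norm{w(\ell)\mat{X}_{(n)}(:,\ell)-\mat{A}_n\mat{S}_{(n)}(:,\ell)}&\leq\eta\qquad\text{for all $n$ and all }\ell\in\prod_{m\neq n}K_m.\label{eqn:red2}
\end{align}
Since the weights are positive, a nested skeleton of $\ten{S}$ is also one of $\ten{X}$.

\subsubsection{Algorithm}
Algorithm~\ref{alg:reduce} computes a reduction from a given Tucker approximation. Before selecting rows of a factor matrix, it divides each row by the size of the error in that slice. This scaling was used for matrices by Chierichetti et al.~\cite{chierichetti}. The selected error slices are appended to the error tensor, so that later steps control the original and the weighted errors together.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\REQUIRE $\ten{X}$; a Tucker tensor $\ten{Y}$ with factors $\mat{V}_n\in\C^{I_n\times r_n}$ of full column rank; $\varepsilon>0$ with $\norm{\ten{X}-\ten{Y}}\leq\varepsilon$.
\STATE Set $\ten{E}^{(0)}=\ten{X}-\ten{Y}$ and $\varepsilon_n=2^n(r+1)^{n/p}\varepsilon$ for $n=0,\dots,d$.
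\FOR{$n=1,\dots,d$}
\STATE Set $g(i)=\norm{\mat{E}^{(n-1)}_{(n)}(i,:)}+\varepsilon_{n-1}/(2I_n)$ for $i=1,\dots,I_n$.
\STATE Select $K_n$ by strong RRQR with $f=4/3$ on $(\diag(g)^{-1}\mat{V}_n)^T$.
\STATE Set $\mat{L}_n=\mat{V}_n\mat{V}_n(K_n,:)^{-1}$, $w_n(i)=\norm{\mat{L}_n(:,i)}$, and $\mat{A}_n=\mat{L}_n\diag(w_n)^{-1}$.
\STATE Form $\ten{E}^{(n)}$ by appending to $\ten{E}^{(n-1)}$, along mode $n$, a copy of each slice $i\in K_n$ multiplied by $w_n(i)$.
\ENDFOR
\RETURN $(K_n,w_n,\mat{A}_n)_{n=1}^d$ and $\ten{S}$.
\end{algorithmic}
\caption{Reduction to a weighted subtensor}
\label{alg:reduce}
\end{algorithm}

\subsubsection{Error estimates}
\begin{lemma}\label{lemma:reduce}
Algorithm~\ref{alg:reduce} returns a reduction of $\ten{X}$ with defect $\eta=(4r)^d\varepsilon$.
\end{lemma}
\begin{proof}
We show by induction that $\norm{\ten{E}^{(n)}}\leq\varepsilon_n$. At step $n$, the induction hypothesis gives $\norm{g}\leq\frac32\varepsilon_{n-1}$. By~\eqref{eqn:rrqr}, $|\mat{L}_n(j,i)|\,g(i)\leq\frac43g(j)$ for all $j$ and all $i\in K_n$. Taking the $p$-norm over $j$,
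\begin{equation}\label{eqn:weights}
w_n(i)g(i)\leq2\varepsilon_{n-1}.
\end{equation}
Hence $\ten{E}^{(n)}$ consists of at most $r+1$ pieces of norm at most $2\varepsilon_{n-1}$, and $\norm{\ten{E}^{(n)}}\leq\varepsilon_n$.

Let $\ten{E}=\ten{X}-\ten{Y}$. For a set of modes $T$ and $x\in\prod_{m\in T}K_m$, let $\ten{E}_x$ be $w(x)$ times the array obtained from $\ten{E}$ by fixing the indices in $T$ to $x$. The empty set gives $\ten{E}$ itself. These arrays partition $\ten{E}^{(d)}$, and there are at most $(r+1)^d$ of them. By H\"older's inequality,
\begin{equation}\label{eqn:blocks}
\sum_T\sum_x\norm{\ten{E}_x}\leq(r+1)^{d(1-1/p)}\varepsilon_d=(2r+2)^d\varepsilon\leq\eta.
\end{equation}

Since $\mat{L}_n\mat{V}_n(K_n,:)=\mat{V}_n$, the expressions inside the norms in~\eqref{eqn:red1} and~\eqref{eqn:red2} vanish when $\ten{X}$ is replaced by $\ten{Y}$, in the definition of $\ten{S}$ as well. By linearity, we may therefore replace $\ten{X}$ by $\ten{E}$. By~\eqref{eqn:entries}, the left side of~\eqref{eqn:red1} is then at most $\norm{\ten{E}}+\sum_{x\in K_1\times\dots\times K_d}|\ten{E}_x|$. The left side of~\eqref{eqn:red2} is at most $\norm{\ten{E}_\ell}+\sum_{i\in K_n}|\ten{E}_{(i,\ell)}|$. Both are partial sums of~\eqref{eqn:blocks}.
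\end{proof}

The next lemma bounds the error on all of $\ten{X}$ by quantities that involve only $\ten{S}$. Given sets $P_n\subseteq K_n$, we write
\[ \ten{S}^{(n)}=\ten{S}(P_1,\dots,P_n,K_{n+1},\dots,K_d),\qquad \ten{S}^{(0)}=\ten{S}. \]

\begin{lemma}\label{lemma:lift}
Take a reduction of $\ten{X}$ with defect $\eta$ and a nonempty nested skeleton of $\ten{S}$, and let $\mat{U}_n=\mat{S}_{(n)}(P_n,J_n)$. Let $\mat{B}_n$ be any matrices with rows $K_n$ and columns $P_n$, and let $\mat{R}_n=\mat{S}^{(n-1)}_{(n)}-\mat{B}_n\mat{S}^{(n)}_{(n)}$. Suppose that, for every $n$,
\[ \nmax{\mat{B}_n}\leq b,\qquad \nmax{\mat{R}_n}\leq\rho_n,\qquad \nmax{\mat{U}_n^{-1}\mat{S}^{(d)}_{(n)}}\leq2, \]
and choose $\theta_n\geq\eta+r\nmax{\mat{R}_n(:,J_n)}$ and $\beta_n\geq rb+\theta_n\nsum{\mat{U}_n^{-1}}$. Then the approximation of $\ten{X}$ associated with the skeleton satisfies
\begin{equation}\label{eqn:lift}
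\norm{\ten{X}-\Xh}\leq\eta+r^d\sum_{n=1}^d(rb)^{n-1}\rho_n+2r^d\sum_{n=1}^d\theta_n(rb)^{d-n}\prod_{m<n}\beta_m.
\end{equation}
\end{lemma}
\begin{proof}
Let $\mat{D}_n=\mat{A}_n\mat{B}_n$, so that $\ncol{\mat{D}_n}\leq rb$. The proof has two steps.

\paragraph{1. Shrinking the subtensor}
Let $\ten{T}_n=\ten{S}^{(n)}\times_{m\leq n}\mat{D}_m\times_{m>n}\mat{A}_m$. By~\eqref{eqn:red1}, $\norm{\ten{X}-\ten{T}_0}\leq\eta$. Moreover,
\[ \ten{T}_{n-1}-\ten{T}_n=(\ten{S}^{(n-1)}-\ten{S}^{(n)}\times_n\mat{B}_n)\times_{m<n}\mat{D}_m\times_{m\geq n}\mat{A}_m, \]
which has norm at most $r^d\rho_n(rb)^{n-1}$ by~\eqref{eqn:entries}. So the first two terms of~\eqref{eqn:lift} bound $\norm{\ten{X}-\ten{T}_d}$.

\paragraph{2. Inserting the fibers of $\ten{X}$}
Let $\widetilde{\mat{C}}_n$ have the columns $w(\ell)\mat{X}_{(n)}(:,\ell)$ for $\ell\in J_n$, and let $\mat{Z}_n=\widetilde{\mat{C}}_n\mat{U}_n^{-1}$. The weights cancel, and $\Xh=\ten{S}^{(d)}\times_{n\leq d}\mat{Z}_n$. We have $\mat{Z}_n-\mat{D}_n=\mat{N}_n\mat{U}_n^{-1}$, where
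\[ \mat{N}_n=\widetilde{\mat{C}}_n-\mat{D}_n\mat{U}_n=\big(\widetilde{\mat{C}}_n-\mat{A}_n\mat{S}_{(n)}(:,J_n)\big)+\mat{A}_n\mat{R}_n(:,J_n). \]
By~\eqref{eqn:red2}, $\ncol{\mat{N}_n}\leq\theta_n$, and so $\ncol{\mat{Z}_n}\leq\beta_n$. Next,
\[ \Xh-\ten{T}_d=\sum_{n=1}^d\big(\ten{S}^{(d)}\times_n\mat{N}_n\mat{U}_n^{-1}\big)\times_{m<n}\mat{Z}_m\times_{m>n}\mat{D}_m. \]
The tensor in parentheses has the unfolding $\mat{N}_n(\mat{U}_n^{-1}\mat{S}^{(d)}_{(n)})$. This has at most $r^{d-1}$ columns, each of norm at most $2r\theta_n$. Applying~\eqref{eqn:fibers} gives the last term of~\eqref{eqn:lift}.
\end{proof}

\subsection{Sequential truncation with decreasing thresholds}
Our first method discards slices of $\ten{S}$ one mode at a time, as in~\cite{ost,minster}, and selects the fibers only when all the sets $P_n$ are known. The skeleton is then nested by construction. The danger is that truncating a later mode removes the entries that made the slices of an earlier mode independent. We prevent this by giving each mode a much smaller threshold than the one before it. The procedure is listed in Algorithm~\ref{alg:graded}.

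\begin{algorithm}[ht]
\begin{algorithmic}[1]
\REQUIRE $\ten{X}$, $\ten{Y}$ and $\varepsilon$ as in Algorithm~\ref{alg:reduce}.
\STATE Compute $\ten{S}^{(0)}=\ten{S}$ by Algorithm~\ref{alg:reduce}. Set $s=4r$ and $\eta=s^d\varepsilon$.
\FOR{$n=1,\dots,d$}
\STATE Find a pair $(P_n,J_n')$ that is $2$-dominant in $\mat{S}^{(n-1)}_{(n)}$ at threshold $\tau_n=s^{2(d-n)}\eta$.
\STATE If $n=1$ and $P_1=\emptyset$, stop and return the empty skeleton.
\STATE Obtain $\ten{S}^{(n)}$ from $\ten{S}^{(n-1)}$ by keeping the mode-$n$ slices in $P_n$.
\ENDFOR
\STATE For each $n$, select $J_n$ by strong RRQR with $f=2$ on $\mat{S}^{(d)}_{(n)}$.
\RETURN $[\ten{G};\mat{C}_1,\dots,\mat{C}_d]$, given by~\eqref{eqn:hoid} and~\eqref{eqn:core}.
\end{algorithmic}
\caption{Interpolating HOID}
\label{alg:graded}
\end{algorithm}

\subsubsection{Error estimate and computational cost}
\begin{theorem}\label{thm:graded}
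Let $\ten{Y}$ have multilinear rank at most $(r_1,\dots,r_d)$, and let $\varepsilon>0$ satisfy $\norm{\ten{X}-\ten{Y}}\leq\varepsilon$. Algorithm~\ref{alg:graded} is well defined and produces a nested skeleton with $|J_n|\leq r_n$. The resulting HOID is interpolating, and
\[ \norm{\ten{X}-\Xh}\leq(4r)^{d(d+9)/2}\,\varepsilon. \]
\end{theorem}
\begin{proof}
If $P_1=\emptyset$, then $\nmax{\ten{S}}\leq2\tau_1$. By~\eqref{eqn:red1} and~\eqref{eqn:entries}, $\norm{\ten{X}}\leq\eta+2r^d\tau_1\leq s^{4d}\varepsilon$, which suffices. Assume from now on that $P_1\neq\emptyset$.

Let $\mat{B}_n$ be the matrix $\mat{B}$ of~\eqref{eqn:dominant} for the pair $(P_n,J_n')$. Then
\begin{equation}\label{eqn:step}
\ten{S}^{(n-1)}=\ten{S}^{(n)}\times_n\mat{B}_n+\ten{R}_n,\qquad\nmax{\mat{B}_n}\leq2,\qquad\nmax{\ten{R}_n}\leq2\tau_n.
\end{equation}
The rest of the proof has three steps.

\paragraph{1. Later truncations keep the slices independent}
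Suppose that $P_n\neq\emptyset$, and let $\mat{y}$ be a vector indexed by $P_n$ with $\nmax{\mat{y}}=1$. For $m\geq n$, put $\gamma_m=\nmax{\ten{S}^{(m)}\times_n\mat{y}^T}$, where an empty array has norm zero. We claim that
\begin{equation}\label{eqn:gamma}
\gamma_m\geq\tau_n s^{-(m-n+1)}\qquad m=n,\dots,d.
\end{equation}
Let $\mat{U}'$ be the submatrix selected by $(P_n,J_n')$. From $\mat{y}^T=(\mat{y}^T\mat{U}')(\mat{U}')^{-1}$ and~\eqref{eqn:dominant} we get $1\leq\gamma_n\cdot2r/\tau_n$, which proves the case $m=n$. For $m>n$, multiply~\eqref{eqn:step} at step $m$ by $\mat{y}^T$ in mode $n$. This gives $\gamma_{m-1}\leq2r\gamma_m+2r\tau_m$. By induction,
\[ \gamma_m\geq\frac{2\gamma_{m-1}}{s}-\tau_m\geq2\tau_ns^{-(m-n+1)}-\tau_ns^{-2(m-n)}\geq\tau_ns^{-(m-n+1)}. \]
With $n=1$, \eqref{eqn:gamma} shows that no $P_m$ is empty. With $m=d$, it shows that every $\mat{S}^{(d)}_{(n)}$ has full row rank. Hence the sets $J_n$ exist, and the skeleton is nested. It interpolates by Lemma~\ref{lemma:interp}.

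\paragraph{2. Bounding $\nsum{\mat{U}_n^{-1}}$}
Let $\mat{U}_n=\mat{S}_{(n)}(P_n,J_n)$. By~\eqref{eqn:rrqr}, $\nmax{\mat{U}_n^{-1}\mat{S}^{(d)}_{(n)}}\leq2$, so $\gamma_d\leq2r\nmax{\mat{y}^T\mat{U}_n}$. Together with~\eqref{eqn:gamma}, this gives $\nmax{\mat{y}^T\mat{U}_n}\geq2\tau_ns^{-(d-n+2)}\nmax{\mat{y}}$ for every $\mat{y}$. Equivalently,
\[ \nsum{\mat{U}_n^{-1}}\leq\frac{s^{d-n+2}}{2\tau_n}. \]

\paragraph{3. Collecting the terms}
Since $\eta\leq\tau_n$, Lemma~\ref{lemma:lift} applies with
\[ b=2,\qquad\rho_n=2\tau_n,\qquad\theta_n=3r\tau_n,\qquad\beta_n=s^{d-n+3}. \]
The second term of~\eqref{eqn:lift} is at most $2dr^ds^{2d-2}\eta\leq\frac14s^{3d-2}\eta$. For the third term, every $\beta_m$ is at least $s^3$, and so
\[ \theta_n(2r)^{d-n}\prod_{m<n}\beta_m\leq3r\eta\,s^{3(d-n)}\prod_{m<n}\beta_m\leq3r\eta\prod_{m<d}\beta_m=3r\eta\,s^{d(d-1)/2+3(d-1)}. \]
Since $6dr^{d+1}\leq\frac14s^{d+1}$, the third term is at most $\frac14s^{d(d+7)/2-2}\eta$. The three terms sum to at most $s^{d(d+7)/2}\eta=s^{d(d+9)/2}\varepsilon$.
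\end{proof}

\begin{remark}
The quadratic exponent comes from the discarded slices. If $P_n=K_n$ for all $n$, then $\gamma_d=\gamma_n\geq\tau_n/(2r)$ and $\nsum{\mat{U}_n^{-1}}\leq4r^2/\eta$. Lemma~\ref{lemma:lift} then applies with $\mat{B}_n=\mat{I}$, $b=1$, $\rho_n=0$, $\theta_n=\eta$ and $\beta_n=5r^2$, and the error is at most $(4r)^{4d}\varepsilon$.
\end{remark}

We now count operations for the Frobenius norm, with $N=\prod_nI_n$. The appended slices in Algorithm~\ref{alg:reduce} need not be stored, because multiplying slice $i\in K_n$ by $(1+w_n(i)^2)^{1/2}$ gives the same norms in the later steps. By~\eqref{eqn:weights}, $w_n(i)\leq4I_n$, so $\nmax{\ten{S}}/\tau_n\leq N\normf{\ten{X}}/\varepsilon$. Lemma~\ref{lemma:dominant} then bounds the number of updates, each of which costs $\bigO(r\prod_nr_n)$. The total, itemized in Table~\ref{tab:cost}, is polynomial in $d$, $N$ and $\log(2+\normf{\ten{X}}/\varepsilon)$. One may take $\ten{Y}$ to be the truncated Higher Order SVD, whose error is at most $\sqrt d$ times the best possible~\cite{hosvd}.

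\begin{table}[ht]\centering
\begin{tabular}{|c|c|c|}\hline
Step & Description & Cost\\ \hline
1 & Error tensor, slice norms, weights & $\bigO(drN+r^2\sum_nI_n)$\\ \hline
2 & Dominant pairs & $\bigO\big(dr^2\prod_nr_n\cdot\log(2+rN\normf{\ten{X}}/\varepsilon)\big)$\\ \hline
3 & Strong RRQR & $2d$ calls, each with at most $r$ rows\\ \hline
4 & Core tensor & $\bigO(dr\prod_nr_n)$\\ \hline
\end{tabular}
\caption{Operation counts for Algorithm~\ref{alg:graded} in the Frobenius norm.}
\label{tab:cost}
\end{table}

\subsection{A maximum volume principle for tensors}
Our second method treats all the modes alike. The maximum volume submatrices of the $d$ unfoldings have no reason to be nested. We therefore allow each slice to be magnified, at a price that is paid once however many unfoldings benefit. This rewards the unfoldings for using the same slices.

Let $\ten{S}$ be any tensor on $K_1\times\dots\times K_d$ with $|K_n|\leq r$, let $\tau>0$, and let $\alpha=\ln(2r)$. For nonnegative weights $t_m(a)$, $a\in K_m$, define
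\[ \ten{S}^t(x)=\ten{S}(x)\prod_{m=1}^dt_m(x_m)^\alpha,\qquad \Phi(t)=\sum_{n=1}^d\ln v_\tau\big(\mat{S}^t_{(n)}\big)-\alpha\sum_{m=1}^d\sum_{a\in K_m}t_m(a). \]
Since $v_\tau\geq1$, the function $\Phi$ is continuous. Its first sum grows at most logarithmically in $t$, so $\Phi$ attains its maximum.

\begin{theorem}\label{thm:maxvol}
Let $t$ maximize $\Phi$, and for each $n$ let $(P_n,J_n)$ be any pair that attains $v_\tau(\mat{S}^t_{(n)})$. Then these pairs form a nested skeleton of $\ten{S}$, possibly empty, and all weights satisfy $t_m(a)\leq dr$.

Furthermore, let $\bar t_m(a)=\max\{t_m(a),1\}$, $\ten{T}=\ten{S}^{\bar t}$, $\mat{U}_n=\mat{T}_{(n)}(P_n,J_n)$ and $\mat{B}_n=\mat{T}_{(n)}(:,J_n)\mat{U}_n^{-1}$. Then
\begin{align}
\nmax{\mat{U}_n^{-1}}&\leq1/\tau, & \nmax{\mat{U}_n^{-1}\,\ten{T}(P_1,\dots,P_d)_{(n)}}&\leq1,\label{eqn:inside}\\
\nmax{\mat{B}_n}&\leq2r, & \nmax{\mat{T}_{(n)}-\mat{B}_n\mat{T}_{(n)}(P_n,:)}&\leq(2r)^d\tau.\label{eqn:outside}
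\end{align}
\end{theorem}
\begin{proof}
The selected determinants are nonzero, because $v_\tau\geq1$. The proof has three steps.

\paragraph{1. Each weight counts the uses of its slice}
For $n\neq m$, let $c_{m,n}(a)$ be the number of $\ell\in J_n$ with $\ell_m=a$. Let $c_{m,m}(a)$ be $1$ if $a\in P_m$ and $0$ otherwise, and let $c_m(a)=\sum_nc_{m,n}(a)$. Define $\Psi$ in the same way as $\Phi$, but with the pairs $(P_n,J_n)$ held fixed. Then $\Psi\leq\Phi$, with equality at $t$, so $t$ also maximizes $\Psi$. Pulling the weights out of the determinants gives
\[ \Psi(u)=\text{const}+\alpha\sum_{m,a}\big(c_m(a)\ln u_m(a)-u_m(a)\big), \]
with the convention $0\ln0=0$. The only maximizer is $u=c$. Hence $t_m(a)=c_m(a)$, which is an integer between $0$ and $1+(d-1)r\leq dr$.

\paragraph{2. The skeleton is nested}
Suppose that $t_m(a)>0$ and $a\notin P_m$. Let $t'$ be obtained from $t$ by setting this one weight to zero. We show that $\Phi(t')>\Phi(t)$.

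By Lemma~\ref{lemma:dominant}, $(P_m,J_m)$ is $1$-dominant in $\mat{S}^t_{(m)}$. So slice $a$ of $\ten{S}^t$ is a combination of the slices in $P_m$, with coefficients of modulus at most $1$, plus a remainder with entries of modulus at most $\tau$. Note that $|P_m|\leq r-1$.

Fix $n\neq m$, let $k=|P_n|$, and let $\mat{M}'=\mat{S}^{t'}_{(n)}(P_n,:)$. A column $\ell$ of $\mat{S}^t_{(n)}(P_n,J_n)$ with $\ell_m\neq a$ is also a column of $\mat{M}'$. A column with $\ell_m=a$ is a sum of at most $2r-1$ vectors: at most $r-1$ columns of $\mat{M}'$ with coefficients of modulus at most $1$, and at most $r$ coordinate vectors with coefficients of modulus at most $\tau$.

Expand $\det\mat{S}^t_{(n)}(P_n,J_n)$ by multilinearity in these $c_{m,n}(a)$ columns. Consider a term with $j$ coordinate vectors. Its coefficient has modulus at most $\tau^j$, and its determinant is zero or, up to sign, a minor of $\mat{M}'$ of order $k-j$. The term therefore has modulus at most $\tau^j\cdot\tau^{k-j}v_\tau(\mat{S}^{t'}_{(n)})$. Counting the terms,
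\[ v_\tau\big(\mat{S}^t_{(n)}\big)\leq(2r-1)^{c_{m,n}(a)}\,v_\tau\big(\mat{S}^{t'}_{(n)}\big). \]
This also holds for $n=m$, since the submatrix $(P_m,J_m)$ does not meet slice $a$. Summing the logarithms and using Step 1,
\[ \Phi(t')\geq\Phi(t)+t_m(a)\big(\alpha-\ln(2r-1)\big)>\Phi(t), \]
which is a contradiction. Thus $P_m=\{a:t_m(a)>0\}$. If $\ell\in J_n$ and $m\neq n$, then $t_m(\ell_m)=c_m(\ell_m)\geq1$, so $\ell_m\in P_m$. The skeleton is nested.

\paragraph{3. The estimates}
The tensors $\ten{T}$ and $\ten{S}^t$ agree on $P_1\times\dots\times P_d$, so~\eqref{eqn:inside} follows from Lemma~\ref{lemma:dominant}.

For~\eqref{eqn:outside}, let $t'$ be obtained from $t$ by raising $q$ zero weights to $1$. This leaves the selected submatrices unchanged, so none of the volumes $v_\tau$ decreases. Since $\Phi(t')\leq\Phi(t)$,
\begin{equation}\label{eqn:raise}
v_\tau\big(\mat{S}^{t'}_{(n)}\big)\leq e^{\alpha q}\,v_\tau\big(\mat{S}^t_{(n)}\big)=(2r)^q\,v_\tau\big(\mat{S}^t_{(n)}\big)\qquad\text{for every }n.
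\end{equation}
The rows $P_n$ of $\mat{B}_n$ form an identity matrix. For $a\notin P_n$, raise only $t_n(a)$. Exchanging row $j\in P_n$ for row $a$ multiplies the determinant by $\pm\mat{B}_n(a,j)$, so~\eqref{eqn:raise} gives $|\mat{B}_n(a,j)|\leq2r$.

The residual in~\eqref{eqn:outside} vanishes on the rows $P_n$ and the columns $J_n$. For any other position $(a,\ell)$, raise the zero weights among its $d$ coordinates. Then $\mat{S}^{t'}_{(n)}$ agrees with $\mat{T}_{(n)}$ on $(P_n\cup\{a\})\times(J_n\cup\{\ell\})$. Adding row $a$ and column $\ell$ multiplies the determinant, up to sign, by the residual entry. By~\eqref{eqn:raise}, this entry has modulus at most $(2r)^d\tau$.
\end{proof}

\subsubsection{Error estimate}
We now apply the principle to the weighted subtensor. We do not claim that $\Phi$ can be maximized efficiently, so the following is an existence result.

\begin{theorem}\label{thm:second}
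Under the assumptions of Theorem~\ref{thm:graded}, $\ten{X}$ has a nested skeleton with $|J_n|\leq r_n$ whose interpolating HOID satisfies
\[ \norm{\ten{X}-\Xh}\leq(2r)^{d(6+\ln(dr))}\,\varepsilon. \]
\end{theorem}
\begin{proof}
Take the reduction of Lemma~\ref{lemma:reduce}, and apply Theorem~\ref{thm:maxvol} to $\ten{S}$ with
\[ \tau=(dr)^{\alpha(d-1)}(4r)^d\varepsilon. \]
The factors $\omega_n(a)=\bar t_n(a)^\alpha$ lie between $1$ and $(dr)^\alpha$. Replace $w_n$ by $w_n\omega_n$ and $\mat{A}_n$ by $\mat{A}_n\diag(\omega_n)^{-1}$. The columns of the new matrices still have norm at most $1$. The left side of~\eqref{eqn:red1} is unchanged, and that of~\eqref{eqn:red2} is multiplied by $\prod_{m\neq n}\omega_m(\ell_m)$. We thus have a reduction with defect $\tau$ whose weighted subtensor is $\ten{T}$.

If the skeleton is empty, then~\eqref{eqn:outside} gives $\nmax{\ten{T}}\leq(2r)^d\tau$, and $\norm{\ten{X}}\leq\tau+r^d(2r)^d\tau\leq(2r)^{4d}\tau$. Otherwise we use Lemma~\ref{lemma:lift} with the matrices $\mat{B}_n$ of Theorem~\ref{thm:maxvol}. Here $\mat{R}_n(:,J_n)=\mat{0}$ and $\nsum{\mat{U}_n^{-1}}\leq r/\tau$, so we may take
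\[ b=2r,\qquad\rho_n=(2r)^d\tau,\qquad\theta_n=\tau,\qquad\beta_n=3r^2. \]
The error is at most
\[ \Big(1+dr^d(2r^2)^{d-1}(2r)^d+2dr^d(3r^2)^{d-1}\Big)\tau\leq2d\,4^dr^{4d}\tau\leq(2r)^{4d}\tau. \]
Finally, $(dr)^\alpha=(2r)^{\ln(dr)}$ and $4r\leq(2r)^2$, so $\tau\leq(2r)^{d(2+\ln(dr))}\varepsilon$.
\end{proof}

The two theorems together answer the question of Section~\ref{sec:intro}.

\begin{corollary}\label{cor:main}
Let $d\geq2$ and $1\leq p\leq\infty$, and let $\varepsilon_*$ be the distance, in the entrywise $p$-norm, from $\ten{X}$ to the tensors of multilinear rank at most $(r_1,\dots,r_d)$. Then $\ten{X}$ has an interpolating HOID, given by a nested skeleton with at most $r_n$ fibers in mode $n$, such that
\[ \norm{\ten{X}-\Xh}\leq\min\left\{(4r)^{d(d+9)/2},\ (2r)^{d(6+\ln(dr))}\right\}\varepsilon_*. \]
\end{corollary}
\begin{proof}
Theorems~\ref{thm:graded} and~\ref{thm:second} apply for every $\varepsilon>\varepsilon_*$. There are finitely many nested skeletons, so the best of them satisfies both bounds in the limit $\varepsilon\to\varepsilon_*$.
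\end{proof}

\section{Examples and lower bounds}\label{sec:examples}
In this section all the target ranks equal $r$. We write $\mat{1}$ for the vector of ones and $\mat{e}_j$ for the coordinate vectors.

\subsection{Example 1}\label{sec:ex1}
The first example shows that the fibers selected in~\cite{saibaba} may admit no interpolating core. Let $0<\delta<1$, and let $\ten{X}$ be the $3\times3\times3$ tensor whose entries equal $1$, except on three disjoint fibers:
\[ \ten{X}(:,1,2)=(1+2\delta)\mat{1},\qquad\ten{X}(2,:,1)=(1+2\delta)\mat{1},\qquad\ten{X}(1,2,:)=(1+3\delta)\mat{1}. \]
Any other fiber meets at most two of these three, in one entry each. Since $3(1+2\delta)^2>1+(1+2\delta)^2+(1+3\delta)^2$, each of the three is the unique longest fiber of its mode. For $r=1$, they are therefore selected by pivoted QR and by strong RRQR with $f=1$. All three are constant vectors, so $\Xh$ is a constant tensor for every core. It cannot take both of the values $1+2\delta$ and $1+3\delta$, however small $\delta$ is.

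\subsection{Example 2}
Without interpolation, the factor $\sqrt{d(r+1)}$ is attainable in the Frobenius norm~\cite{cortinovis}. For $r\geq d$, interpolation costs strictly more. To see this, we embed a matrix that is familiar from column subset selection~\cite{deshpande}.

\begin{proposition}\label{prop:linear}
Let $d\geq2$ and $\Gamma<r+1$. There is a tensor for which every interpolating HOID with at most $r$ fibers per mode, and with any core, has Frobenius error greater than $\Gamma\varepsilon_*$.
\end{proposition}
\begin{proof}
Let $0<\delta<1/(r+1)$, $c=1/(r+1)-\delta$, and $\mat{A}=\mat{I}_{r+1}-c\mat{1}\mat{1}^T$. This matrix has $r$ singular values equal to $1$ and one equal to $\sigma=(r+1)\delta$. Let $\ten{X}$ have the slice $\ten{X}(:,:,1,\dots,1)=\mat{A}$ and vanish elsewhere. Then $\varepsilon_*\leq\sigma$.

Let $\widehat{\mat{A}}$ be the same slice of an interpolating HOID. Its rank is at most $r$, and if it is less than $r$ then the error is at least $1$. Otherwise $\mat{C}_1$ consists of $r$ different columns of $\mat{A}$, and $\mat{C}_2$ of $r$ different rows. By~\eqref{eqn:interp}, $\widehat{\mat{A}}=\mat{A}-z\mat{e}_i\mat{e}_j^T$ for some $i$, $j$ and $z$. Since $\widehat{\mat{A}}$ is singular, $z=1/(\mat{A}^{-1})_{ji}$. From $\mat{A}^{-1}=\mat{I}+(c/\sigma)\mat{1}\mat{1}^T$ we get $|z|\geq\sigma/(\sigma+c)$. In both cases the error is at least $\sigma/(\sigma+c)$, and $1/(\sigma+c)\to r+1$ as $\delta\to0$.
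\end{proof}

\subsection{Example 3}
The last example concerns the core~\eqref{eqn:core}.

\begin{proposition}\label{prop:exp}
Let $d\geq2$, $1\le p\le\infty$, and
\[ \Gamma<\frac{r^d-1-dr(r+1)}{(r+1)^{d/p}}. \]
There is a tensor for which every nested skeleton with at most $r$ fibers per mode, used with the core~\eqref{eqn:core}, has error greater than $\Gamma\varepsilon_*$.
\end{proposition}
\begin{proof}
Index every mode by the integers modulo $r+1$. Let $\ten{Y}(x)=r/(r+1)$ if $x_1+\dots+x_d=0$, and $\ten{Y}(x)=-1/(r+1)$ otherwise. The fibers of $\ten{Y}$ sum to zero, and all its unfoldings have rank $r$. Let $\ten{X}(x)=\ten{Y}(x)+\delta$ for small $\delta>0$, so that $0<\varepsilon_*\leq(r+1)^{d/p}\delta$. The fibers of $\ten{X}$ are the vectors $\mat{e}_j-c\mat{1}$, with $c=1/(r+1)-\delta$.

If some mode has fewer than $r$ fibers, the error stays bounded away from zero as $\delta\to0$. Otherwise $P_n$ omits one index $o_n$, and $\mat{C}_n$ omits one of the vectors, say $\mat{e}_{j_n}-c\mat{1}$. The range of $\mat{C}_n$ is the hyperplane orthogonal to
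\[ \mat{h}_n=\mat{1}+\mu\mat{e}_{j_n},\qquad\mu=1/c-(r+1)=(r+1)^2\delta+\bigO(\delta^2). \]
Consequently, row $o_n$ of $\mat{C}_n\mat{C}_n(P_n,:)^{-1}$, padded with a zero at position $o_n$, is $\mat{z}_n^T$, where $\mat{z}_n=\mat{e}_{o_n}-\mat{h}_n/\mat{h}_n(o_n)$. At $o=(o_1,\dots,o_d)$ we obtain
\[ \Xh(o)=\ten{Y}\times_{n\leq d}\mat{z}_n^T+\delta\prod_n\mat{z}_n^T\mat{1}. \]
The second term is $(-r)^d\delta+\bigO(\delta^2)$. In the first term we may replace $\mat{z}_n$ by $\mat{e}_{o_n}-\mu\mat{e}_{j_n}/\mat{h}_n(o_n)$, because the fibers of $\ten{Y}$ sum to zero. Since $\nmax{\ten{Y}}=r/(r+1)$, that term differs from $\ten{Y}(o)$ by at most $dr(r+1)\delta+\bigO(\delta^2)$. Hence
\[ \norm{\ten{X}-\Xh}\geq|\ten{X}(o)-\Xh(o)|\geq\big(r^d-1-dr(r+1)\big)\delta-\bigO(\delta^2), \]
uniformly over the finitely many skeletons. The claim follows for small $\delta$.
\end{proof}

For $p\geq2$ and fixed $r\geq2$, this lower bound is exponential in $d$. By Theorem~\ref{thm:second}, the best factor for nested skeletons with the core~\eqref{eqn:core} then lies between $e^{\Omega(d)}$ and $e^{\bigO(d\log d)}$.

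\section{Conclusions}
The HOID can be made to reproduce every fiber that it selects, with a quasi-optimality factor that depends only on the order and the ranks. Sequential truncation with decreasing thresholds gives a deterministic algorithm whose factor is polynomial in the rank for each fixed order. A maximum volume principle with weighted slices shows that a factor with an exponent nearly linear in the order is also attainable.

We have not determined the best factor, and the gap between our upper and lower bounds is wide. For $d\geq3$, condition~\eqref{eqn:interp} imposes at most $dr^2$ linear constraints on a core with $r^d$ entries. For the skeletons constructed here these constraints are consistent, so any remaining freedom can be fitted by least squares without increasing the Frobenius error. Proposition~\ref{prop:exp} does not apply to such cores. Whether they allow a Frobenius factor that is polynomial in both $d$ and $r$ remains open.

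\begin{thebibliography}{99}

\bibitem{cai}
H.~Cai, K.~Hamm, L.~Huang, and D.~Needell.
Mode-wise tensor decompositions: Multi-dimensional generalizations of CUR decompositions.
{\em Journal of Machine Learning Research}, 22, 2021. arXiv:2103.11037.

\bibitem{caiafa}
C.~F. Caiafa and A.~Cichocki.
Generalizing the column-row matrix decomposition to multi-way arrays.
{\em Linear Algebra and its Applications}, 433:557--573, 2010.

\bibitem{chierichetti}
F.~Chierichetti, S.~Gollapudi, R.~Kumar, S.~Lattanzi, R.~Panigrahy, and D.~P. Woodruff.
Algorithms for $\ell_p$ low-rank approximation.
In {\em Proceedings of the 34th International Conference on Machine Learning}, 2017.

\bibitem{cortinovis}
A.~Cortinovis and D.~Kressner.
Low-rank approximation in the Frobenius norm by column and row subset selection.
{\em SIAM Journal on Matrix Analysis and Applications}, 41:1651--1673, 2020.

\bibitem{hosvd}
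L.~De~Lathauwer, B.~De~Moor, and J.~Vandewalle.
A multilinear singular value decomposition.
{\em SIAM Journal on Matrix Analysis and Applications}, 21:1253--1278, 2000.

\bibitem{deshpande}
A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang.
Matrix approximation and projective clustering via volume sampling.
{\em Theory of Computing}, 2:225--247, 2006.

\bibitem{dolgov}
S.~Dolgov, D.~Kressner, and C.~Str\"ossner.
Functional Tucker approximation using Chebyshev interpolation.
{\em SIAM Journal on Scientific Computing}, 43, 2021. arXiv:2007.16126.

\bibitem{drineas}
P.~Drineas and M.~W. Mahoney.
A randomized algorithm for a tensor-based generalization of the singular value decomposition.
{\em Linear Algebra and its Applications}, 420:553--571, 2007.

\bibitem{gt2001}
S.~A. Goreinov and E.~E. Tyrtyshnikov.
The maximal-volume concept in approximation by low-rank matrices.
{\em Contemporary Mathematics}, 280:47--51, 2001.

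\bibitem{gt2011}
S.~A. Goreinov and E.~E. Tyrtyshnikov.
Quasioptimality of skeleton approximation of a matrix in the Chebyshev norm.
{\em Doklady Mathematics}, 83:374--375, 2011.

\bibitem{gu}
M.~Gu and S.~C. Eisenstat.
Efficient algorithms for computing a strong rank-revealing QR factorization.
{\em SIAM Journal on Scientific Computing}, 17:848--869, 1996.

\bibitem{kolda}
T.~G. Kolda and B.~W. Bader.
Tensor decompositions and applications.
{\em SIAM Review}, 51:455--500, 2009.

\bibitem{minster}
R.~Minster, A.~K. Saibaba, and M.~E. Kilmer.
Randomized algorithms for low-rank tensor decompositions in the Tucker format.
{\em SIAM Journal on Mathematics of Data Science}, 2:189--215, 2020.

\bibitem{ost}
I.~V. Oseledets, D.~V. Savostianov, and E.~E. Tyrtyshnikov.
Tucker dimensionality reduction of three-dimensional arrays in linear time.
{\em SIAM Journal on Matrix Analysis and Applications}, 30:939--956, 2008.

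\bibitem{saibaba}
A.~K. Saibaba.
HOID: Higher Order Interpolatory Decomposition for tensors based on Tucker representation.
{\em SIAM Journal on Matrix Analysis and Applications}, 37:1223--1249, 2016. arXiv:1511.05208.

\bibitem{savostyanov}
D.~V. Savostyanov.
Quasioptimality of maximum-volume cross interpolation of tensors.
{\em Linear Algebra and its Applications}, 458:217--244, 2014.

\bibitem{schork}
L.~Schork and J.~Gondzio.
Rank revealing Gaussian elimination by the maximum volume concept.
{\em Linear Algebra and its Applications}, 592:1--19, 2020.

\bibitem{zamarashkin}
N.~L. Zamarashkin and A.~I. Osinsky.
On the existence of a nearly optimal skeleton approximation of a matrix in the Frobenius norm.
{\em Doklady Mathematics}, 97, 2018.

\bibitem{zhang}
Y.~Zhang, M.~Fornace, and M.~Lindsey.
Fast and accurate interpolative decompositions for general, sparse, and structured tensors.
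arXiv:2503.18921, 2025.

\end{thebibliography}
\end{document}
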